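# Learning Conjunctions with Attribute Noise and Malicious Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study PAC learning when the attributes of the examples are randomly flipped, their labels are randomly flipped, and a few examples are supplied by an adversary. We determine, up to logarithmic factors, how much malicious error can be tolerated when learning conjunctions in this environment. Without attribute noise, the information theoretic answer is proportional to the accuracy parameter $\varepsilon$ and does not depend on the number of variables $n$. We show that at any fixed positive rate of attribute noise it becomes $\tilde\Theta(\varepsilon^{3/2}n^{-3/4}+\varepsilon/n)$. We first describe a simple statistical query strategy which achieves the second term. We then give an algorithm which comes within an arbitrarily small power of the full bound in polynomial time, and within a logarithmic factor in quasi-polynomial time. We next prove that no algorithm can do substantially better, even with unlimited time and data. Finally, when there is no classification noise, we reach the optimal tolerance up to logarithmic factors in polynomial time.

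## 1 Introduction

Training data can be faulty in several ways at once. Measurements are imprecise, labels are sometimes wrong, and a few records may have nothing to do with the process being studied. A theory of learning from such data should say how one kind of fault affects our ability to withstand another.

In the probably approximately correct (PAC) model of Valiant [21], these three faults are formalized as *attribute noise* [19], *classification noise* [1] and *malicious errors* [22]. Decatur [10] proposed studying hybrids of such models. He combined classification noise with malicious errors, and showed that the tolerance of a statistical query algorithm acts as a budget which can be shared among different faults. Decatur and Gennaro [11] applied statistical queries to attribute noise combined with classification noise.

The remaining pair is attribute noise with malicious errors, and we know of no work which determines its limits. We ask how much malicious error a learner can tolerate when the honest examples have noisy attributes. We answer this question for conjunctions under arbitrary distributions, and we allow classification noise as well.

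One might expect attribute noise to behave like classification noise, which at a fixed rate reduces the tolerable malicious error by only a constant factor. We show that attribute noise instead makes the tolerable rate depend on the number of variables, even for computationally unbounded learners. One might then expect the statistical query budget, which is of order $\varepsilon/n$ for conjunctions, to be the limit. This is true only when $\varepsilon$ is below roughly $n^{-1/2}$. For larger $\varepsilon$ the limit is roughly $\varepsilon^{3/2}n^{-3/4}$. In particular, it is not linear in $\varepsilon$.

We first define the hybrid model and derive the tolerance given by existing techniques. We next give an improved algorithm, which judges many variables jointly. We then show that its tolerance is roughly optimal in its dependence on the number of variables, the accuracy, and both random noise rates. Finally, we give a faster algorithm for the case without classification noise, and discuss other hybrids.

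## 2 Learning Models

In PAC learning [21], a target $f:\{0,1\}^n\to\{0,1\}$ from a known class and a distribution $D$ on $\{0,1\}^n$ are hidden from the learner. The learner sees labelled examples $\langle x,f(x)\rangle$ with $x$ drawn from $D$. With probability at least $1-\delta$, it must output a hypothesis $h$ whose error $D(h\ne f)$ is at most $\varepsilon$. The hypothesis need not belong to the class. In all of the models below, error is measured on *noise-free* examples.

In the classification noise model of Angluin and Laird [1], each label is flipped independently with probability $\eta<1/2$. In the malicious error model of Valiant [22], each labelled example is chosen by an adversary with probability $\beta$. Kearns and Li [16] showed that the information theoretic limit on $\beta$ is $\Theta(\varepsilon)$. Blanc [5] has recently studied the optimal constant for randomized hypotheses.

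Shackelford and Volper [19] introduced uniform attribute noise, in which each bit of $x$ is flipped independently with probability $\nu<1/2$. They showed how to learn conjunctions and $k$-DNF when $\nu$ is known. Goldman and Sloan [13] learned conjunctions without this knowledge. Later work treats the uniform distribution [7] and list learning [8].

In the statistical query (SQ) model of Kearns [15], the learner asks for expectations of bounded functions of a labelled example, and receives them to within a tolerance $\tau$. Decatur [10] proved two results about classification noise combined with malicious errors. First, an SQ algorithm can be simulated when $\beta=O(\tau(1-2\eta))$. Second, hypotheses can be compared by their empirical errors when $\beta=O(\varepsilon(1-2\eta))$. By the second result, every finite class is learnable at this larger rate if time is unlimited.

## 3 Learning with Attribute Noise *and* Malicious Errors

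We begin with the model and the statistics which can be estimated in it. We then give the simple strategy, the improved algorithm, and the proof of optimality.

### 3.1 The Hybrid Noise Model

The learner has access to the oracle

$$EX^{\nu,\eta,\beta}(f,D)=\begin{cases}\langle\tilde x,y\rangle & \text{with probability } 1-\beta,\\ \text{Adversary} & \text{with probability }\beta.\end{cases}$$

In the first case, which we call *honest*, $x$ is drawn from $D$. The string $\tilde x$ is obtained by flipping each bit of $x$ with probability $\nu$, and $y$ is obtained by flipping $f(x)$ with probability $\eta$. All flips are independent. The adversary knows $f$, $D$ and all earlier examples. The learner is told $\nu$, $\eta$ and an upper bound on $\beta$.

Throughout the paper we write

$$\rho=1-2\nu,\qquad \gamma=1-2\eta,\qquad \theta=\varepsilon\rho,\qquad \Lambda=\log_2\frac{4n}{\gamma\theta}.$$

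We will show that, when $\nu$ is bounded away from $0$, the optimal tolerance is within powers of $\Lambda$ of

$$\beta_*=\gamma\left(\frac{\theta}{n}+\frac{\theta^{3/2}}{n^{3/4}}\right).$$

Negating the label turns a conjunction into a disjunction, so we take $f$ to be the disjunction of a set $S$ of literals. For a set $C$ of variables, $x_C$ is the restriction of $x$ to $C$, and $|x_C|$ is its number of ones. For a real vector $u$, we write $u(C)=\sum_{i\in C}u_i$.

### 3.2 Estimating Statistics using the Hybrid Oracle

Unlike the learner of [10], our learner cannot in general estimate the error of a hypothesis. Work on population recovery [9, 18] gives, for fixed $\nu>0$, two distributions whose masses on the all-zero string differ by a constant, but whose noisy versions are within variation distance $\exp(-\Omega(n^{1/3}))$. A malicious error rate of this order therefore conceals the error of $x_1\vee\dots\vee x_n$ against the constant target $1$. Our algorithms never test a hypothesis.

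They instead estimate statistics $\chi(\tilde x,y,J)$, where $J$ is a uniformly random subset of the variables chosen by the learner. The following standard argument lets us treat the adversary as a fixed distribution (see [6] for results of this kind).

**Lemma 1** *Let $\beta\le1/4$, and consider a deterministic algorithm which asks for at most $q$ expectations of $[-1,1]$-valued statistics, each to within $\tau$. Using $\mathrm{poly}(q,1/\tau,1/\beta,\log(1/\delta))$ examples, with probability $1-\delta$ one can answer all of its queries with respect to a single distribution $Q=(1-\beta')P+\beta'A$. Here $\beta'\le2\beta$, $P$ is the honest distribution, $A$ is some distribution on labelled examples, and $J$ is independent of the example.*

**Proof:** Draw $m$ examples. Let $\beta'$ be the fraction supplied by the adversary, and let $A$ be their empirical distribution. To answer a query, estimate its mean on the sample to within $\tau/4$ by resampling with fresh sets $J$, and round to a multiple of $\tau/2$.

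Because the answers are rounded, at most $q(4/\tau+3)^q$ different queries can ever be asked. The honest examples are independent draws from $P$. For polynomial $m$, Chernoff bounds and a union bound show that $\beta'\le2\beta$, and that the mean of every possible query on the honest examples is within $\tau/2$ of its mean under $P$. □

We assume from now on that the conclusion of Lemma 1 holds. Write $\mathbf E_Q=\mathbf E_{\rm hon}+\mathbf E_{\rm adv}$, where the two parts have total masses $1-\beta'$ and $\beta'$. Let $\mu=(1-\beta')D$. It suffices to find $h$ with $\mu(h\ne f)\le\varepsilon/2$. Unless we say otherwise, expectations are requested to within $\beta/n$, with the statistic rescaled before Lemma 1 is applied.

Our statistics are built from

$$z_i=\frac{\tilde x_i-\nu}{\rho},\qquad \lambda_0=\frac{1-\eta-y}{\gamma},\qquad \lambda_1=1-\lambda_0.$$

Every example has $|z_i|\le1/\rho$ and $|\lambda_l|\le1/\gamma$. An honest example has $\mathbf E[z_i\mid x]=x_i$ and $\mathbf E[\lambda_l\mid x]=\mathbf 1[f(x)=l]$.

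Put $a=\beta/(\gamma\rho)$. If a statistic is bounded in absolute value by $1/(\gamma\rho)$, then its estimate is within $3a$ of its honest part.

### 3.3 A Simple Strategy

The SQ algorithm for disjunctions [15] keeps the literals which are rarely true on negative examples. Correcting for the random noise, as in [19, 11, 10], gives the following.

**Lemma 2** *With $2n$ queries, one can either conclude that $\mu(f=0)\le12a$, or find a set $C_0$ of variables such that, after negating some variables, $S\subseteq C_0$ and*

$$\mu(f=0,\ x_i=1)\le6a\quad\text{for all } i\in C_0.\tag{1}$$

**Proof:** The honest parts of $\lambda_0z_i$ and $\lambda_0(1-z_i)$ are $\mu(f=0,x_i=1)$ and $\mu(f=0,x_i=0)$. Keep each literal whose estimate is at most $3a$. Every literal of $S$ is kept, and each kept literal is true on negative examples of mass at most $6a$.

If a variable and its negation are both kept, then $\mu(f=0)\le12a$. Otherwise, negate variables so that all kept literals are positive. This commutes with the attribute noise. □

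We output the constant $1$ in the first case, and the disjunction of $C_0$ in the second. This tolerates $\beta=\Omega(\gamma\theta/n)$. The analysis allows the adversary to spend its entire budget on every variable at once. To do so, however, it must produce examples in which many variables are set together, and this can be detected.

### 3.4 Judging Variables Jointly for Improved Tolerance

**Theorem 3** *There is a constant $c>0$ such that, for every integer $t\ge1$ and all $\nu,\eta<1/2$, disjunctions are learnable from $EX^{\nu,\eta,\beta}$ whenever*

$$\sqrt t\,\beta^{1-1/(2t)}\le c\,\beta_*.$$

*The running time is $(tn/(\gamma\theta))^{O(t)}\,\mathrm{poly}(\log(1/\delta))$.*

**Note:** For constant $t$, the algorithm runs in polynomial time and tolerates $\beta=\Omega(\beta_*^{1+1/(2t-1)})$. With $\varepsilon,\nu,\eta$ fixed, it thus tolerates $n^{-3/4-\xi}$ for any constant $\xi>0$. For $t=\lceil\Lambda\rceil$, it runs in quasi-polynomial time and tolerates $\Omega(\beta_*/\sqrt\Lambda)$.

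**Note:** The exponent comes from balancing two steps. From the negative examples we can capture all but $k$ of the relevant variables, at a cost in error of about $an/\sqrt k$. If $k$ is a small multiple of $\theta\sqrt n$, the positive examples then let us discard half of the candidates. Setting $an/\sqrt k=\varepsilon$ gives the second term of $\beta_*$.

Both steps reduce the weight of certain examples. Doing this naively would bias the attribute noise on the examples which remain. We avoid the bias by splitting each example in two, as in blind denoising [4]:

$$u_i=z_i\mathbf 1[i\in J],\qquad v_i=z_i\mathbf 1[i\notin J].$$

We compute weights from $u$ and take measurements from $v$. Given $x$ and $J$ with $i\notin J$, the variables $\lambda_l$, $u$ and $z_i$ of an honest example are independent. So for any $[0,1]$-valued function $\psi$,

$$\mathbf E_{\rm hon}[\lambda_l\,\psi(u)\,v_i]=\sum_{x:\ f(x)=l,\ x_i=1}\mu(x)\,\mathbf E\big[\psi(u)\mathbf 1[i\notin J]\,\big|\,x\big].\tag{2}$$

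The inner expectation is nonnegative. It is at least $1/4$ whenever $\mathbf E[\psi(u)\mid x]\ge3/4$. Also, given $x$, the $u_i$ are independent, have means $x_i/2$, and lie in the interval $[-\nu/\rho,(1-\nu)/\rho]$, which has length $1/\rho$.

Fix a set $C$ of variables and an integer $1\le k\le n$. Call $x$ *light* if $|x_C|\le\sqrt k/\rho$. The next lemma builds a filter which spares light examples. It uses the filtering method of robust statistics [12], with semidefinite relaxations for sparse directions [3] and for higher moments [14, 17].

**Lemma 4** *Let $M=(4\sqrt{tk}/\rho)^{2t}$. With $(tn/\rho)^{O(t)}$ time, queries and inverse tolerance, one can find a $[0,1]$-valued function $\psi$ such that*

1. *$\mathbf E[\psi(u)\mid x]\ge3/4$ for every light $x$, and*
2. *$\mathbf E_Q[\psi(u)\,u(R)^{2t}]\le5M$ for every $R\subseteq C$ with $|R|\le k$.*

**Proof:** If $p$ is a polynomial of degree $2t$ in $u_C$, then

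$$\mathbf E[p(u)\mid x]=\sum_{I\subseteq C,\ |I|\le2t}\hat p(I)\prod_{i\in I}x_i,$$

where each $\hat p(I)$ is a known linear function of $p$. Let $G=3\sqrt{tk}/\rho$. Let $\mathcal P$ consist of the polynomials $p(u)=(u_C^{\otimes t})^{\mathsf T}Wu_C^{\otimes t}$ for which $W$ is positive semidefinite, the entries of $W$ lie in $[-1,1]$, and

$$|\hat p(I)|\le\frac{(2t)!}{(2t-|I|)!}\,G^{2t-|I|}\quad\text{for all }I.$$

Every $p\in\mathcal P$ satisfies $0\le p(u)\le K$, where $K=(n/\rho)^{2t}$. For light $x$, the binomial theorem gives

$$\mathbf E[p(u)\mid x]\le\sum_{d=0}^{2t}\frac{|x_C|^d}{d!}\,\frac{(2t)!}{(2t-d)!}\,G^{2t-d}=(G+|x_C|)^{2t}\le M.\tag{3}$$

We claim that $p(u)=u(R)^{2t}$ belongs to $\mathcal P$ when $|R|\le k$. It is represented by a positive semidefinite matrix with entries $0$ and $1$, so only the coefficient bounds need checking.

For a polynomial $g$, changing $x_i$ from $0$ to $1$ changes $\mathbf E[g(u_i)]$ by

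$$\frac\rho2\left(g\Big(\frac{1-\nu}\rho\Big)-g\Big(\frac{-\nu}\rho\Big)\right)=\frac12\,\mathbf E[g'(U_i)],$$

where $U_i$ is uniform on $[-\nu/\rho,(1-\nu)/\rho]$. Hence $\hat p(I)=0$ unless $I\subseteq R$. For $I\subseteq R$ of size $d$, with the $U_i$ independent,

$$\hat p(I)=2^{-d}\frac{(2t)!}{(2t-d)!}\,\mathbf E\Big[\Big(u(R\setminus I)+\sum_{i\in I}U_i\Big)^{2t-d}\ \Big|\ x=0\Big].$$

By Hoeffding's inequality, when $x=0$ the $2t$-th moment of $u(R\setminus I)$ is at most $2\,t!\,(k/(2\rho^2))^t\le(tk/\rho^2)^t$. Since $d\le\min(2t,k)$, we also have $|\sum_{i\in I}U_i|\le\sqrt{2tk}/\rho$. The sum of these two variables therefore has $L_{2t}$ norm at most $G$, which proves the claim.

We now construct $\psi$, starting from $\psi=1$. Estimate each entry of $\mathbf E_Q[\psi\,u_C^{\otimes t}(u_C^{\otimes t})^{\mathsf T}]$ to within $n^{-2t}$, and maximize the resulting estimate of $\mathbf E_Q[\psi p]$ over $\mathcal P$ to within $1$. This is a semidefinite program whose feasible set is bounded and contains a ball around a small multiple of the identity, so the ellipsoid method applies. We obtain $p\in\mathcal P$ and a number $V$ with

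$$\mathbf E_Q[\psi p]\ge V-1\qquad\text{and}\qquad\max_{p'\in\mathcal P}\mathbf E_Q[\psi p']\le V+2.$$

If $V\le4M+1$, we stop, and Property 2 holds. Otherwise we replace $\psi$ by $\psi\cdot(1-p/K)$ and repeat.

Each replacement lowers $\mathbf E_Q[\psi]$ by at least $4M/K$, so there are at most $K/(4M)$ replacements. By (3), each lowers $\mathbf E[\psi\mid x]$ by at most $M/K$ when $x$ is light. This gives Property 1. □

**Lemma 5** *Let $\alpha=\sqrt t\,\beta^{1-1/(2t)}/(\gamma\rho)$. Using Lemma 4 and $|C|$ further queries, one can find $H\subseteq C$ such that fewer than $k$ members of $S\cap C$ lie outside $H$, and*

$$\mu(f=0,\ x\text{ is light},\ x_H\ne0)=O\!\left(\frac{\alpha(|C|+k)}{\sqrt k}\right).$$

**Proof:** Take $\psi$ from Lemma 4. For $i\in C$, let $\hat g_i$ be the estimate of $\mathbf E_Q[\lambda_0\psi(u)v_i]$, and let $g_i$ be the honest part. By (2), we have $g_i=0$ for $i\in S$, and for every $i\in C$,

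$$\mu(f=0,\ x\text{ is light},\ x_i=1)\le4g_i.\tag{4}$$

Let $R\subseteq C$ have size at most $k$. For any fixed example, $u(R)-v(R)$ is a sum of the $z_i$ with independent random signs. Its mean absolute value is therefore at most $\sqrt k/\rho$. By Hölder's inequality and Property 2,

$$\begin{aligned}\Big|\sum_{i\in R}(\hat g_i-g_i)\Big|&\le\beta+\frac1\gamma\,\mathbf E_{\rm adv}\big[\psi\,|u(R)|+|u(R)-v(R)|\big]\\&\le\beta+\frac1\gamma\left((2\beta)^{1-1/(2t)}(5M)^{1/(2t)}+\frac{2\beta\sqrt k}\rho\right)\ \le\ 21\alpha\sqrt k.\end{aligned}$$

Call the last quantity $\Delta$, and let $H=\{i\in C:\hat g_i\le\Delta/k\}$. Any $k$ members of $S\cap C$ outside $H$ would violate the displayed bound. Dividing $H$ into sets of size at most $k$ gives

$$\sum_{i\in H}g_i\le\frac{|H|\Delta}k+\Big\lceil\frac{|H|}k\Big\rceil\Delta.$$

The lemma now follows from (4). □

The full algorithm classifies examples with many ones as positive. Treating such examples separately is familiar from agnostic learning of disjunctions [2]. Concentration of the noisy weight is also used to limit the number of candidate variables in [8].

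**Proof of Theorem 3:** We may take $\beta$ to be the largest value allowed, since an adversary can imitate honest examples. Apply Lemma 2. In its first case the constant $1$ is accurate enough, so suppose we have $C_0$. Let

$$n_r=\frac n{2^r},\qquad\kappa_r=\frac{\theta\sqrt n}{2000\cdot2^r},\qquad k_r=\lfloor\kappa_r\rfloor,\qquad L_r=\frac{4\sqrt{n_r}}\rho.$$

Round $r=0,1,\dots$ starts with a set $C_r$ of at most $n_r$ candidates.

1. If $\kappa_r<1$, set $H_r=C_r$ and stop. This is the *final* round.
2. Otherwise, apply Lemma 5 to $C_r$ and $k_r$, obtaining $H_r$.
3. Let $\phi(u)=\mathbf 1[u(C_r)\le L_r]$, and estimate $\mathbf E_Q[\lambda_1\phi(u)v_i]$ for each $i\in C_r$. Let $C_{r+1}$ consist of the $\lfloor n_r/2\rfloor$ members of $C_r\setminus H_r$ with the largest estimates, or all of them if there are fewer. *Discard* the other members of $C_r\setminus H_r$.

The hypothesis has $h(x)=1$ if $x_{H_r}\ne0$ for some round, or if $|x_{C_r}|>\sqrt{k_r}/\rho$ for some non-final round. Otherwise $h(x)=0$. There are $O(\log n)$ rounds, and the running time follows from Lemmas 1 and 4.

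*False positives.* Consider a non-final round. By (1) and Markov's inequality, the negative examples which are not light have mass at most $6an_r/\sqrt{k_r}$. Lemma 5 bounds the light ones which meet $H_r$. Since $a\le\alpha$ and $\kappa_r/2\le k_r\le n_r$, the round contributes

$$O(\alpha n_r/\sqrt{\kappa_r})=O(2^{-r/2}\alpha n/\sqrt{\kappa_0}).$$

Such rounds exist only if $\kappa_0\ge1$. In the final round we have $n_r=n\kappa_r/\kappa_0\le\min(n,n/\kappa_0)$, and by (1) the contribution is at most $6an_r$. The total is therefore

$$O\!\left(\frac{\alpha n}{\sqrt{\max(1,\kappa_0)}}\right).$$

Now $\alpha\le c\beta_*/(\gamma\rho)=c\,(\varepsilon/n)(1+\sqrt{2000\kappa_0})$. So the total is $O(c\varepsilon)$, which is at most $\varepsilon/4$ for small $c$.

*False negatives.* Fix a non-final round, and write $L=L_r$ and $s=|x_{C_r}|$. Given $x$, the sum $u(C_r)$ has mean $s/2$ and variance at most $n_r/(4\rho^2)=L^2/64$. By Chebyshev's inequality,

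$$\mathbf E[\phi\mid x]\ge\frac{15}{16}\ \text{ if }s\le L,\qquad\mathbf E[\phi\mid x]\le\frac{L^2}{4s^2}\ \text{ if }s\ge4L.$$

In particular, $s\,\mathbf E[\phi\mid x]\le4L$ for every $x$. Let $g_i'$ be the honest part of the statistic in Step 3. By (2), the $g'_i$ are nonnegative and sum to at most $4L$.

Suppose $i$ is discarded. Then more than $n_r/2$ variables $j$, counting $i$ itself, have $g_j'\ge g_i'-6a$. Hence

$$g'_i\le\frac{8L}{n_r}+6a\le\frac{33}{\rho\sqrt{n_r}},$$

where we used $\beta\le c\beta_*\le\gamma/(6\sqrt n)$. Applying (2) again,

$$\mu(f=1,\ x_i=1,\ |x_{C_r}|\le L_r)\le\frac{132}{\rho\sqrt{n_r}}.$$

If $f(x)=1$ and $h(x)=0$, then $x_i=1$ for some $i\in S$ which was discarded in some round $r$. Moreover, $|x_{C_r}|\le\sqrt{k_r}/\rho\le L_r$. By Lemma 5, fewer than $k_r$ members of $S$ are discarded in round $r$. The false negatives thus have mass at most

$$\sum_r\frac{132\,\kappa_r}{\rho\sqrt{n_r}}\le\frac{132\,\varepsilon}{2000}\sum_{r\ge0}2^{-r/2}\le\frac\varepsilon4.$$

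Together the two bounds give $\mu(h\ne f)\le\varepsilon/2$. □

### 3.5 Optimality of the Tolerance

**Theorem 6** *For every $\nu_0>0$ there is a constant $c'$ with the following property. Suppose that $\nu_0\le\nu<1/2$, $0\le\eta<1/2$, $\varepsilon\le1/100$ and $n\ge c'\Lambda^6$. If $\beta\ge c'\Lambda^2\beta_*$, then no algorithm learns monotone disjunctions from $EX^{\nu,\eta,\beta}$ with success probability greater than $1/2$. This holds for any number of examples, any running time, and arbitrary randomized hypotheses.*

**Note:** The condition on $n$ holds for all large $n$ when $1/\varepsilon$, $1/\rho$ and $1/\gamma$ are polynomially bounded. Theorems 3 and 6 then place the optimal tolerance between $\Omega(\beta_*/\sqrt{\log n})$ and $O(\beta_*\log^2n)$. Up to logarithmic factors, the simple strategy of Section 3.3 is optimal exactly when $\varepsilon(1-2\nu)\le n^{-1/2}$.

The proof hides one relevant block of variables among many blocks. We add a background of positive examples which, after attribute noise, cancels nearly all the evidence that the positive examples give about this block. The adversary then has to conceal only the absence of the block from the negative examples.

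The background comes from the following extrapolation formula. Its use of square nodes follows Špalek's dual polynomial for OR [20].

**Lemma 7** *Let $d\ge1$, $s_0=1$, and $s_r=2r^2$ for $1\le r\le d$. There are reals $c_0,\dots,c_d$ with $\sum_r|c_r|\le8$ such that $g(0)=\sum_rc_rg(s_r)$ for every polynomial $g$ of degree at most $d$. In particular, $\sum_rc_r=1$.*

**Proof:** Let $\bar g(s)=(g(s)-g(1))/(s-1)$. Then $\bar g(2r^2)$ has degree less than $2d$ in $r$, so

$$\sum_{r=-d}^d(-1)^r\binom{2d}{d+r}\bar g(2r^2)=0.$$

Thus $\bar g(0)=\sum_{r=1}^db_r\bar g(s_r)$, where the $b_r$ do not depend on $g$ and $|b_r|\le2$. Equivalently,

$$g(0)=g(1)-\sum_{r=1}^db_r\,\frac{g(s_r)-g(1)}{2r^2-1}.$$

The absolute values of the coefficients sum to at most $1+4\sum_{r\ge1}r^{-2}<8$. □

**Proof of Theorem 6:** Constants in this proof may depend on $\nu_0$. Set

$$d=\Big\lceil2\log_2\frac n{\gamma\rho}\Big\rceil,\qquad p=\frac1{2d^2}\min\Big(1,\frac{\sqrt{\nu_0}}{3\rho\sqrt n}\Big),\qquad k=\Big\lceil\frac{128\,\varepsilon\ln n}p\Big\rceil,\qquad q=\Big\lfloor\frac n{2k}\Big\rfloor.$$

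Then $k=O(\Lambda^3(1+\theta\sqrt n))$. For large $c'$, the condition on $n$ gives $q\ge6$ and $pn/2\ge d$.

Choose disjoint blocks $S_1,\dots,S_q$ of $k$ variables each. Let $Y$ be the set of remaining variables, so that $|Y|\ge n/2$. The possible targets are the disjunctions $f_j$ of $Y\cup S_j$.

*Imitating a unit vector.* Let $T$ apply attribute noise to a signed measure, and let $\|\cdot\|$ denote the $\ell_1$ norm. Let $\delta_0$ and $\delta_i$ be the point masses at the zero vector and the $i$-th unit vector. The density of $T\delta_i$ with respect to $N=T\delta_0$ is $1+\varphi_i$, where

$$\varphi_i=\frac{\rho(\tilde x_i-\nu)}{\nu(1-\nu)}.$$

Under $N$, the $\varphi_i$ are independent, with mean $0$ and variance at most $2\rho^2/\nu_0$.

Let $\Pi_s$ be the distribution which sets each bit to $1$ independently with probability $sp$. Let $\Pi^i_s$ be the same distribution with bit $i$ forced to $1$. The density of $T\Pi_s^i$ with respect to $N$ is

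$$(1+\varphi_i)\prod_{l\ne i}(1+sp\,\varphi_l).$$

This is a polynomial in $s$ whose value at $0$ is $1+\varphi_i$. The first factor is nonnegative, has mean $1$, and is independent of the others. Products of the $\varphi_l$ over distinct sets are orthogonal. So for $0\le s\le2d^2$, the term of degree $e$ has $L_1(N)$ norm at most

$$\big(sp\rho\sqrt{2n/\nu_0}\big)^e\le2^{-e}.$$

Applying Lemma 7 to the terms of degree at most $d$ gives

$$\Big\|T\delta_i-\sum_rc_rT\Pi^i_{s_r}\Big\|\le8\cdot2^{-d}.\tag{5}$$

*The distributions.* Define

$$U_j=\frac1k\sum_{i\in S_j}\delta_i,\qquad F_j=4\varepsilon\Big(1-\frac1q\Big)\frac1k\sum_{i\in S_j}\sum_rc_r\Pi^i_{s_r},\qquad B(x)=\max_j|F_j(x)|.$$

We have $\Pi_s^i(x)=\Pi_s(x)\,x_i/(sp)$. Under $\Pi_s$, Jensen's inequality gives

$$\mathbf E\max_j|x_{S_j}|\le\ln\sum_j\mathbf E\exp(|x_{S_j}|)\le\ln q+2ksp.$$

It follows that

$$\|B\|\le32\varepsilon\Big(2+\frac{\ln q}{kp}\Big)\le64\varepsilon+\frac14.$$

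Let $E$ be the event $x_Y\ne0$, and define

$$D_j=4\varepsilon U_j+(B-F_j)\mathbf 1_E+\frac{4\varepsilon}q\sum_{l\ne j}U_l+\omega\,\delta_0,$$

where $\omega$ makes the total mass $1$. The measure $B-F_j$ is nonnegative. Its mass is at most $\|B\|$, since $F_j$ has positive total mass. The first three terms thus have mass at most $72\varepsilon+1/4<1$, so $D_j$ is a distribution. By symmetry, $\omega$ does not depend on $j$. The target $f_j$ is $1$ on the first two terms and $0$ on the last two.

*The honest distributions are close.* Let $K_l$ be the distribution of the noisy label when the true label is $l$, so that $\|K_1-K_0\|=2\gamma$. Up to terms which do not depend on $j$, the part of $D_j$ on negative examples is $-(4\varepsilon/q)U_j$, and the part on positive examples is

$$\frac{4\varepsilon}qU_j+\Big[4\varepsilon\Big(1-\frac1q\Big)U_j-F_j+F_j\mathbf 1_{E^c}\Big].$$

Let $\mathcal E_j$ be the image of the bracketed measure under $T$. By (5), and since $\Pi^i_{s_r}(E^c)\le e^{-pn/2}\le2^{-d}$, we have $\|\mathcal E_j\|\le64\varepsilon2^{-d}$. The honest distribution for $(f_j,D_j)$ is therefore

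$$P_j=P_*+\frac{4\varepsilon}q(TU_j-N)\otimes(K_1-K_0)+\mathcal E_j\otimes K_1,$$

for a signed measure $P_*$ which does not depend on $j$. Hence

$$\zeta:=\sum_{\tilde x,y}\max_j|P_j-P_*|(\tilde x,y)\le\frac{8\varepsilon\gamma}q\,\mathbf E_N\max_j\Big|\frac1k\sum_{i\in S_j}\varphi_i\Big|+64q\varepsilon2^{-d}.$$

Each $\varphi_i$ is $O(\rho)$ in absolute value, so by Hoeffding's inequality the expectation is $O(\rho\sqrt{(\ln n)/k})$. The last term is at most $64\gamma\theta/n$. Since $q\ge n/(4k)$,

$$\zeta=O\Big(\frac{\gamma\theta\sqrt{k\ln n}}n\Big)=O(\Lambda^2\beta_*).$$

*The adversary.* As in the method of induced distributions of Kearns and Li [16], the adversary makes all of the targets look alike. The pointwise maximum of the $P_j$ has mass at most $1+2\zeta$. Let $Q$ be this maximum normalized to a distribution. For large $c'$ we have $\beta\ge2\zeta$, and so $Q\ge(1-\beta)P_j$ for every $j$.

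When the target is $f_j$, the adversary draws from $(Q-(1-\beta)P_j)/\beta$. The learner then sees independent draws from $Q$, whatever the value of $j$.

If a hypothesis has error at most $\varepsilon$ for $(f_j,D_j)$, it outputs $1$ on $U_j$ with probability at least $3/4$. Suppose it has error at most $\varepsilon$ for $g\ge1$ values of $j$. For any one of them, its false positives have mass at least $(4\varepsilon/q)(g-1)(3/4)$. Thus $g\le q/3+1\le q/2$. The learner's output distribution does not depend on $j$, so for some $j$ it succeeds with probability at most $1/2$. □

## 4 Other Hybrid Noise Models

### 4.1 Attribute Noise and Malicious Errors Alone

Theorem 6 applies even when $\eta=0$. In this case we can match it up to logarithmic factors in polynomial time. Instead of higher moments, we use the fact that the variance of the attribute noise is known exactly, as is done for Gaussian data in [12].

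**Theorem 8** *There is a constant $c>0$ such that, for $\eta=0$ and all $\nu<1/2$, disjunctions are learnable in time $\mathrm{poly}(n,1/\theta,\log(1/\delta))$ whenever $\beta\le c\beta_*/\sqrt\Lambda$.*

**Proof:** Take $\beta=c\beta_*/\sqrt\Lambda$. We obtain the conclusion of Lemma 5 in polynomial time with $\alpha=\beta\sqrt{\ln(2n/\beta)}/\rho$. The proof of Theorem 3 then applies. The sets $H_r$ will now be computed directly from examples. Each has at most $2^n$ possible values, which adds only a polynomial to the logarithm of the number of queries counted in Lemma 1.

Fix $C$ and $k$. Let

$$b=\frac{2\sqrt{k\ln(2n/\beta)}}\rho,\qquad\sigma^2=\frac{\nu(1-\nu)}{\rho^2},\qquad V=b^2+\sigma^2k\le2b^2.$$

Draw $m$ examples. Let $I$ index those labelled $0$, and let $I_0\subseteq I$ index the honest ones. For $j\in I$, put $\ell_j=(b,-z^j_C)$.

We use a semidefinite program in scalars $s_j\ge0$ and positive semidefinite matrices $W$ and $W^j$, for $j\in I$. The matrices are indexed by $\{0\}\cup C$, and we write $w_i=W_{0i}$. For all $i\in C$ and $j\in I$, the constraints are:

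- (a) $W_{00}=1$, $\ W_{ii}=w_i$, $\ \sum_iw_i=k$, and $W^j\preceq W$.
- (b) $W^j_{0i}\ge\max(0,w_i-s_j)$, and $\sum_js_j\le3\beta m$.
- (c) $(W^j\ell_j)_i\ge(b/2)W^j_{0i}$, and $\ell_j^{\mathsf T}W^j\ell_j\le3b^2$.
- (d) $\sum_{j\in I}\ell_j^{\mathsf T}W^j\ell_j\ge|I|V-6\beta mb^2$.

Constraint (a) implies that $w_i\in[0,1]$ and that the entries of $W$ lie in $[-1,1]$.

For $j\in I_0$, let $e_j=\ell_j+(0,x^j_C)$. Given $x^j$, the matrix $e_je_j^{\mathsf T}$ has mean $\mathrm{diag}(b^2,\sigma^2,\dots,\sigma^2)$. If $R\subseteq S\cap C$ has size $k$, then by Hoeffding's inequality an honest negative example has $|z(R)|>b/2$ with probability at most $\beta^2/(2n^2)$. Let $\pi_i=D(f=0,\ x\text{ is light},\ x_i=1)$. For polynomial $m$, Chernoff bounds show that the following conditions hold with high probability.

Condition 1: The adversary supplied at most $2\beta m$ examples.

Condition 2: For every $W$ satisfying (a), $\big|\sum_{j\in I_0}e_j^{\mathsf T}We_j-|I_0|V\big|\le\beta mb^2$.

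Condition 3: For every $R\subseteq S\cap C$ of size $k$, at most $\beta m/(4n)$ indices $j\in I_0$ have $|z^j(R)|>b/2$.

Condition 4: For every $i\in C$, at least $(\pi_i/2-\beta/n)m$ indices $j\in I_0$ have $x^j$ light and $x^j_i=1$.

Condition 2 follows from entrywise concentration, and Condition 3 uses a union bound over at most $2^n$ sets.

*Relevant sets give solutions.* Let $R\subseteq S\cap C$ have size $k$, and take $W=(1,\mathbf 1_R)(1,\mathbf 1_R)^{\mathsf T}$. If $j\in I_0$ and $|z^j(R)|\le b/2$, take $W^j=W$ and $s_j=0$. Otherwise take $W^j=0$ and $s_j=1$. Constraints (a) and (c) hold by construction, and (b) follows from Conditions 1 and 3.

For $j\in I_0$ we have $x^j_R=0$, so

$$e_j^{\mathsf T}We_j=\ell_j^{\mathsf T}W\ell_j\le(b+k/\rho)^2\le4kb^2.$$

By Conditions 2 and 3, the sum in (d) is at least $|I_0|V-2\beta mb^2$. Condition 1 then gives (d).

*Every solution has small cost.* For any solution and any $j\in I_0$, constraints (a) and (c) give

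$$e_j^{\mathsf T}We_j\ge e_j^{\mathsf T}W^je_j\ge\ell_j^{\mathsf T}W^j\ell_j+b\sum_ix^j_iW^j_{0i}.$$

The adversarial examples contribute at most $6\beta mb^2$ to the sum in (d). Summing over $I_0$ and using Condition 2, we obtain

$$\sum_{j\in I_0}\sum_ix_i^jW^j_{0i}\le13\beta mb.$$

The terms are nonnegative, and a light example has at most $b$ ones in $C$. So by (b), the sum of $\sum_iw_ix_i^j$ over the light examples in $I_0$ is at most $16\beta mb$. By Condition 4,

$$\sum_iw_i\pi_i\le34\beta b.\tag{6}$$

*Constructing $H$.* Begin with $H$ empty and a counter equal to $0$ for each variable. Solve the program with the added constraints $w_i=0$ for $i\in H$. Add $w$ to the counters, and move into $H$ each variable whose counter has reached $1$. Repeat until the program is infeasible. At that point, fewer than $k$ members of $S\cap C$ lie outside $H$.

The counters stay below $2$, so at most $2|C|/k$ solutions are used. Summing (6) over them gives

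$$\sum_{i\in H}\pi_i\le\frac{68\beta b|C|}k=O\Big(\frac{\alpha|C|}{\sqrt k}\Big).$$

Since $\mu\le D$, this is the conclusion of Lemma 5.

All variables of the program are bounded. The ellipsoid method therefore either certifies infeasibility or satisfies the constraints up to an exponentially small error. Such an error affects only the constants above. □

### 4.2 Unequal Rates and Distribution Shift

Suppose that attribute $i$ has its own known noise rate $\nu_i\le\nu$. The learner can flip it again with probability $(\nu-\nu_i)/(1-2\nu_i)$, after which Theorems 3 and 8 apply.

We may also add distribution shift, as in [10], so that the hypothesis is tested on a distribution within variation distance $\varepsilon/2$ of the training distribution. It then suffices to learn to error $\varepsilon/2$. The tolerable shift is thus $\Omega(\varepsilon)$ regardless of $n$, while the tolerable malicious error falls polynomially with $n$. The simulation in [10] charges these two faults to the same budget, but under attribute noise their limits are far apart.

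Two questions remain. When $\eta>0$, we do not know whether a polynomial time algorithm can come within logarithmic factors of $\beta_*$. We also do not know whether the tolerance $\beta_*$ can be approached when the learner has only upper bounds on $\nu$ and $\eta$.

## References

[1] Dana Angluin and Philip Laird. Learning from noisy examples. *Machine Learning*, 2(4):343–370, 1988.

[2] Pranjal Awasthi, Avrim Blum, and Or Sheffet. Improved guarantees for agnostic learning of disjunctions. In *Conference on Learning Theory*, 2010.

[3] Sivaraman Balakrishnan, Simon Du, Jerry Li, and Aarti Singh. Computationally efficient robust sparse estimation in high dimensions. In *Conference on Learning Theory*, 2017.

[4] Joshua Batson and Loic Royer. Noise2Self: Blind denoising by self-supervision. In *International Conference on Machine Learning*, 2019.

[5] Guy Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.

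[6] Guy Blanc, Jane Lange, Ali Malik, and Li-Yang Tan. On the power of adaptivity in statistical adversaries. In *Conference on Learning Theory*, 2022.

[7] Nader Bshouty, Jeffrey Jackson, and Christino Tamon. Uniform-distribution attribute noise learnability. *Information and Computation*, 187(2):277–290, 2003.

[8] Mahdi Cheraghchi, Elena Grigorescu, Brendan Juba, Karl Wimmer, and Ning Xie. List learning with attribute noise. arXiv:2006.06850, 2020.

[9] Anindya De, Ryan O'Donnell, and Rocco Servedio. Sharp bounds for population recovery. arXiv:1703.01474, 2017.

[10] Scott Decatur. Learning in hybrid noise environments using statistical queries. In *Fifth International Workshop on Artificial Intelligence and Statistics*, pages 175–185, 1995.

[11] Scott Decatur and Rosario Gennaro. On learning from noisy and incomplete examples. In *Conference on Computational Learning Theory*, pages 353–360, 1995.

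[12] Ilias Diakonikolas, Gautam Kamath, Daniel Kane, Jerry Li, Ankur Moitra, and Alistair Stewart. Robust estimators in high dimensions without the computational intractability. In *Symposium on Foundations of Computer Science*, 2016.

[13] Sally Goldman and Robert Sloan. Can PAC learning algorithms tolerate random attribute noise? *Algorithmica*, 14(1):70–84, 1995.

[14] Samuel Hopkins and Jerry Li. Mixture models, robustness, and sum of squares proofs. In *Symposium on Theory of Computing*, 2018.

[15] Michael Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6):983–1006, 1998.

[16] Michael Kearns and Ming Li. Learning in the presence of malicious errors. *SIAM Journal on Computing*, 22(4):807–837, 1993.

[17] Pravesh Kothari, Jacob Steinhardt, and David Steurer. Robust moment estimation and improved clustering via sum of squares. In *Symposium on Theory of Computing*, 2018.

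[18] Yury Polyanskiy, Ananda Theertha Suresh, and Yihong Wu. Sample complexity of population recovery. arXiv:1702.05574, 2017.

[19] George Shackelford and Dennis Volper. Learning $k$-DNF with noise in the attributes. In *Workshop on Computational Learning Theory*, 1988.

[20] Robert Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

[21] Leslie Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.

[22] Leslie Valiant. Learning disjunctions of conjunctions. In *International Joint Conference on Artificial Intelligence*, 1985.
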